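# SHARP RATES FOR ITERATED m OUT OF n PREPIVOTING AT A STATIONARY POINT, AND A FAILURE AT A SADDLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a smooth function of a mean with zero gradient, Cheung, Lee and Young lowered the coverage error of the m out of n percentile limit from $O(n^{-1/2})$ to $O(n^{-2/3})$ by a second level of resampling. We study how far this can be taken, for populations with all moments and a density component, and resample sizes separated by powers of $n$. A scheme with $k$ levels, and one size per level, has error $O(n^{-k/(k+1)})$ at every nominal level, except possibly one critical level when the Hessian is indefinite. For $k\ge2$ and a squared normal mean, no choice of its sizes improves this order at $k+1$ nominal levels at once. The exception is real. For every nominal level other than $1/2$, there is a product of two normal means for which the recommended double bootstrap has error of exact order $n^{-1/3}(\log n)^{-2}$, which is worse than not iterating. Over three fixed normal models and an interval of levels, no choice of its three resample sizes beats the non-iterated exponent $1/2$.

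*Key words and phrases:* bootstrap iteration, coverage error, lower bound, m out of n bootstrap, saddle point.

## 1. Introduction

In regular problems, each further level of bootstrap calibration reduces the order of one-sided coverage error by a factor $n^{-1/2}$; see Hall (1986), Beran (1987) and Hall and Martin (1988). Much less is known when the parameter is a smooth function of a mean and the true mean is a stationary point of that function. The usual bootstrap is then inconsistent (Babu (1984)), and resamples of size $m=o(n)$ restore consistency (Shao (1994)).

The work closest to ours is Cheung, Lee and Young (2005), referred to below as CLY. For a positive definite Hessian they obtained coverage error $O(n^{-1/2})$ without iteration. They reduced this to $O(n^{-2/3})$ by a double bootstrap with three carefully matched sizes, chosen to minimize an upper bound on the error. They also stated that essentially the same conclusions hold for indefinite Hessians. Related iterations for Stein confidence sets appear in Cheung, Lee and Young (2006).

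Other remedies change the bootstrapped statistic (Babu (1984), Chen and Fang (2019)) or extrapolate in the resample size (Bickel, Götze and van Zwet (1997)). Bei and Navjeevan (2026) give impossibility results for inference that is uniform near the stationary point. We keep the true mean at that point, and ask what calibration of the percentile limit can achieve there. We know of no earlier lower bound for this problem.

Throughout, the population has all moments and a density component, and the resample sizes are separated by powers of $n$. We first extend the size matching of CLY to $k$ levels. Sizes in geometric progression give error $O(n^{-k/(k+1)})$ for any nonzero Hessian, provided that the limiting quantile is not zero. Thus every exponent below one is attained.

We then prove a matching lower bound for $k\ge2$. It holds in a single model, the square of a standard normal mean, so knowledge of the model would not help in choosing the sizes. For two levels it covers all three sizes of CLY, and shows that their order $n^{-2/3}$ is sharp.

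Finally, we examine the excluded case. At a saddle there is one nominal level whose limiting quantile is zero. For a product of two correlated normal means, the sizes that are optimal elsewhere give error $(B+o(1))n^{-1/(k+1)}(\log n)^{-k}$ at that level. The constant $B$ is explicit. It is nonzero for $k\le3$, and for larger $k$ apart from isolated values of a tuning constant. So iteration lowers the exponent, and the statement of CLY on indefinite Hessians fails at this level. We also show that retuning their scheme cannot repair this without giving up its gain in positive definite models.

Sections 2 and 3 give the setting and the confidence limits. Section 4 gives the coverage expansion and the upper bound. Section 5 contains the lower bounds, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Problem Setting

Let $X_1,\ldots,X_n$ be a random sample from a $d$-variate distribution $F$ with mean $\mu$ and covariance matrix $\Sigma$. Let $\hat F$ be the empirical distribution, $\theta=g(\mu)$ and $\hat\theta=g(\bar X)$. We assume the following.

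**(A)** $F$ has finite moments of all orders, and an absolutely continuous component whose density is positive on some open set. The Borel function $g$ is infinitely differentiable near $\mu$, with $\nabla g(\mu)=0$ and $\nabla^2g(\mu)\ne0$.

Put $Q(z)=z^T\nabla^2g(\mu)z/2$. The root $n(\hat\theta-\theta)$ converges in law to $Q(Z)$, where $Z\sim N(0,\Sigma)$. Write $H$ and $h$ for the distribution function and density of $Q(Z)$, and $r_\alpha=H^{-1}(1-\alpha)$.

We call $\alpha\in(0,1)$ *critical* if $r_\alpha=0$. There is one critical level if $Q$ is indefinite, and none otherwise. At any other level, $h$ is smooth and positive near $r_\alpha$.

A sequence is called *small* if it is $O(n^{-c})$ for some $c>0$. All bootstrap probabilities are exact, without Monte Carlo error.

## 3. Confidence Limits with k Levels of Resampling

Fix $k\ge1$ and nonrandom sizes $N_0<\cdots<N_{k-1}<N_k=n$. We call them *separated* if $1/N_0$ and all the ratios $N_{j-1}/N_j$ are small.

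For a distribution $P$ with mean $\mu_P$, let $\hat P_j$ be the empirical distribution of a sample of size $N_j$ from $P$, and let $R_j=N_j\{g(\mu_{\hat P_j})-g(\mu_P)\}$. Define
$$\Pi_0(r;P)=\mathbb P(R_0\le r),\qquad \Pi_j(r;P)=\mathbb P\{\Pi_{j-1}(R_j;\hat P_j)\le\Pi_{j-1}(r;P)\}.\tag{1}$$
This is the prepivoting of Beran (1987), with size $N_j$ used at stage $j$. Each $\Pi_j$ is nondecreasing and right-continuous in $r$. The upper confidence limit and its coverage error are
$$J_k(\alpha)=\hat\theta-n^{-1}\inf\{r:\Pi_{k-1}(r;\hat F)\ge1-\alpha\},\qquad E_k(\alpha)=\mathbb P\{\theta\le J_k(\alpha)\}-\alpha .$$
The limit $J_k$ uses $k$ nested levels of resampling. In particular, $J_1$ is the m out of n percentile limit with $m=N_0$.

The limit $J^\dagger_{m,M,L}(\alpha)$ of CLY is obtained as follows. Take $N_1=M$ and $N_0=L$, and find the $1-\alpha$ quantile $\hat t$ of $\Pi_0(R_1;\hat P_1)$ under $P=\hat F$. Then subtract from $\hat\theta$ the $\hat t$ quantile of the m out of n bootstrap distribution of the root, divided by $n$.

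We write $E^\dagger(\alpha)$ for the error of this limit, and call $(m,M,L)$ separated if $1/m$, $m/n$, $1/L$, $L/M$ and $M/n$ are small. For $m=L$ the limit is $J_2$, up to conventions about ties. Our proofs bracket events from both sides, so these conventions do not matter.

## 4. Theory

List the ratios of sizes from the outermost level inwards, as $y_i=N_{k-i}/N_{k-i+1}$ for $1\le i\le k$. Put $y_{k+1}=0$ and
$$\delta_i=y_1\cdots y_{i-1}(y_i-y_{i+1}).$$

**Proposition 1.** *Assume* (A) *and separated sizes. There are smooth functions $C_i$ and $S_j$, depending only on $F$ and $g$, such that*
$$E_k(\alpha)=\sum_{i=1}^k\delta_i\{C_i(r_\alpha)+o(1)\}+N_{k-1}^{-1}\{S_{k-1}(r_\alpha)+o(1)\},\tag{2}$$
*uniformly on compact sets of noncritical levels.*

Each term in (2) carries its own relative error. This allows lower bounds even when the sizes have been tuned to make leading terms cancel.

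**Corollary 1.** *Assume* (A), *fix $c>0$, and take*
$$N_j=n\epsilon^{k-j}+O(1),\qquad \epsilon\sim cn^{-1/(k+1)}.\tag{3}$$
*Then $E_k(\alpha)=O(n^{-k/(k+1)})$ at every noncritical level.*

For $k=2$, (3) is the prescription $m=L\propto n^{1/3}$, $M=(mn)^{1/2}$ of CLY.

Informally, two cancellations are at work. The same function $\Pi_{j-1}$ appears on both sides of the inequality in (1), so the large sampling errors of the small inner resamples cancel. Only $1/N_{k-1}$ remains. Also, with equal ratios, the bootstrap reproduces the effect of the nonzero empirical gradient at every level except the last. That level is felt only through the product $\epsilon^k$ of all the ratios. Balancing $\epsilon^k$ against $1/(n\epsilon)$ gives (3).

## 5. Examples and Lower Bounds

### 5.1. Square example

Errors of opposite sign may cancel at one nominal level, so we consider several levels together.

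**Proposition 2.** *Let $F=N(0,1)$ and $g(x)=x^2$.*

(i) *Let $k\ge2$, and fix $k+1$ distinct levels $\alpha_i\in(0,1)$. There is $c_1>0$ such that all separated sizes satisfy*
$$\liminf_{n\to\infty}\,n^{k/(k+1)}\max_i|E_k(\alpha_i)|\ge c_1 .$$

(ii) *Fix four distinct levels $\alpha_i\in(0,1)$. For all separated $(m,M,L)$,*
$$\max_i|E^\dagger(\alpha_i)|\asymp\Big|\frac{m+M}{n}-\frac LM\Big|+\frac{M(m+M)}{n^2}+\frac1M .\tag{4}$$
*In particular, this maximum is at least a constant multiple of $n^{-2/3}$.*

### 5.2. Product example

Fix $\alpha\ne1/2$, and consider the model
$$g(x)=x_1x_2,\qquad F=N\left(0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad \rho=-\cos\pi\alpha .\tag{5}$$
It satisfies (A) with a nonsingular Hessian. Since $H(0)=\pi^{-1}\arccos\rho=1-\alpha$, the level $\alpha$ is critical. Put $\sigma=\pi^{-1}(1-\rho^2)^{1/2}$ and $\beta=\rho\sigma\neq0$.

**Proposition 3.** *In model* (5), *with the sizes* (3),
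$$E_k(\alpha)=\{B_k+o(1)\}\,\epsilon\,\{\log(1/\epsilon)\}^{-k}.$$
*Here $B_1=\beta$ and, with $\omega=\sigma c^{-(k+1)/2}$,*
$$B_k=-\int_0^\infty(1-e^{-\omega^2u^2/2})\,\mathrm{Im}\big[\{\log(1+\mathrm i\beta u)\}^{k-1}\big]\frac{du}{u^2},\qquad k\ge2.\tag{6}$$
*For $k\le3$, $B_k\neq0$ for every $c$. For each $k\ge4$, $B_k\ne0$ for all $c$ outside a discrete subset of $(0,\infty)$.*

So the non-iterated limit has error of exact order $n^{-1/2}(\log n)^{-1}$ here, and the recommended double bootstrap has error of exact order $n^{-1/3}(\log n)^{-2}$.

The cause is the logarithmic singularity of $h$ at zero. Near the critical level, the error of the percentile limit changes appreciably when the level moves by order $\epsilon$. The correlation of a resample fluctuates by the same order. Calibration therefore removes a blurred copy of the error, and gains only a logarithmic factor.

Other sizes do not avoid the problem.

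**Proposition 4.** *Let $\mathcal A\subset(0,1)$ be a compact interval with an interior point $\alpha\ne1/2$. Consider three models: $g(x)=x^2$ and $g(x)=x^2+x^4$, both with $F=N(0,1)$, and model* (5). *Let $\Delta_n$ be the largest value of $\sup_{\alpha'\in\mathcal A}|E^\dagger(\alpha')|$ among them. For all separated $(m,M,L)$ and every $\gamma>0$,*
$$\Delta_n\ge n^{-1/2-\gamma}\quad\text{for all large }n .$$
*For the non-iterated limit with $m\sim n^{1/2}$, the corresponding maximum is $O(n^{-1/2}\log^Cn)$ for some $C$.*

## 6. Conclusion

Away from a critical level, $k\ge2$ levels of the scheme (1) with separated sizes have best exponent $k/(k+1)$, in the sense of Corollary 1 and Proposition 2. Once a planar saddle and its critical level are admitted, the double bootstrap of CLY has no advantage in exponent over the single bootstrap. Their $O(n^{-2/3})$ bound for positive definite Hessians is unaffected.

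The lower bounds concern the procedures of Section 3. They do not cover extrapolation, modified roots, or data-dependent sizes. For $k\ge3$ one could also assign different sizes to different occurrences of $\Pi_j$ in (1), and we have not determined the best exponent in that larger class. All the comparisons are asymptotic. Because of the logarithms and the small constant $\beta$, the reversal in Proposition 3 may be visible only in very large samples.

## Appendix

Take $\mu=0$. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$. An event has *overwhelming* probability if its complement has negligible probability. We write $u\prec v$ if $u=O(v\log^Cn)$ for some $C$. Put
$$s_j=N_j^{-1/2},\qquad e_j=(N_{j-1}/N_j)^{1/2},\qquad\text{so that}\quad s_j=s_0e_1\cdots e_j .$$

### A.1. Preliminary results

Let $\chi_{P,p}$ be the characteristic function, under $P$, of the vector of monomials of degrees $1,\ldots,p$. Call a sequence $P=P_n$ *admissible* if each of its moments converges to that of $F$ and
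$$\sup_{|u|\le n^C}|\chi_{P,p}(u)-\chi_{F,p}(u)|\to0\quad\text{for all }p,\ C.$$
Let $\xi$ list the differences between the central moments of $P$ and $F$. We call $\xi$ small if its coordinates are small with a common exponent.

Consider a sample of size $N$ from $P$, with empirical distribution $\hat P$ and corresponding list $\hat\xi$. Let $Y$ be $N^{1/2}$ times the centred sample average of the monomials in $x-\mu_P$ of degrees $1,\ldots,p$. Its first $d$ coordinates are $Z=N^{1/2}(\mu_{\hat P}-\mu_P)$. Put $a=N^{1/2}\mu_P$ and $V=a+Z$.

The first lemma is a form of the standard Edgeworth argument; compare Hall (1992, Chapter 5) and Song (2018).

**Lemma 1.** *Let $P$ be admissible, $N\le n$ and $1/N$ small.*

(i) *Fix $p$ and $K$. With overwhelming probability, $Y$ is within $n^{-K}$ of a random vector whose density differs by $O(n^{-K})$ in $L^1$ from the Edgeworth density $\psi$ of $Y$ of sufficiently high order.*

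(ii) *There are events of overwhelming probability on which $|Y|\le\log n$ for each $p$ and all large $n$, and such that every sequence of outcomes $\hat P$ chosen from them is admissible.*

**Proof.** Under $F$ the monomials have a nonsingular covariance matrix and satisfy Cramér's condition (Bhattacharya and Ghosh (1978, Lemma 2.2)). Add to $Y$ an independent $N(0,n^{-2K-2}I)$ vector, and apply Fourier inversion. Fix a sufficiently small $\delta>0$.

For $|u|\le n^\delta$, Taylor expansion of the log characteristic function shows that the transforms of $Y$ and $\psi$ agree to any prescribed power of $n$. For $n^\delta<|u|\le\delta N^{1/2}$, the transform of $Y$ has modulus at most $e^{-c|u|^2}$. From there up to $n^{K+2}$ its modulus is at most $e^{-cN}$, by admissibility. Beyond that, the normal factor has negligible integral.

The density is therefore uniformly within any prescribed power of $n$ of $\psi$ convolved with the added noise. Moment bounds handle the region $|Y|>n$, and the convolution changes $\psi$ by $O(n^{-K})$ in $L^1$. This gives (i), and hence the bound on $Y$ in (ii).

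That bound controls the moments of $\hat P$, and so the Lipschitz constant of $\chi_{\hat P,p}$. Hoeffding's inequality on a grid of polynomial size then controls $\chi_{\hat P,p}-\chi_{P,p}$. A diagonal choice handles all $p$, $C$ and $K$ together. ∎

An estimate valid for all admissible sequences holds uniformly on the events in (ii), since we may choose a nearly worst outcome for each $n$. We use this without further comment.

Fix a compact interval of values of $r$, not containing zero, on which $h>0$. By a *series* we mean a formal power series in small variables, with finitely many terms of each degree and coefficients smooth in $r$. We write $u\simeq\mathsf u$ if, for every $K$, all sufficiently long truncations of $\mathsf u$ approximate $u$ to within $O(n^{-K})$, uniformly in $r$.

**Lemma 2.** *For $0\le j\le k$ there is a series $\mathsf P_j(r;a,\xi)$ in $a,\xi,s_0,e_1,\ldots,e_j$, with constant term $H(r)$, for which the following hold.*

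(i) *$\Pi_j(r;P)\simeq\mathsf P_j(r;a,\xi)$ whenever the sizes are separated, $P$ is admissible, and $a=N_j^{1/2}\mu_P$ and $\xi$ are small.*

(ii) *In each monomial, the degrees in $s_0,e_1,\ldots,e_j$ and the total degree in $a$ all have the same parity.*

(iii) *Each monomial containing $s_0$ is divisible by $s_j$.*

**Proof.** We use induction, taking a slightly larger interval at the preceding stage. Consider a sample of size $N_j$. The local parameters of $\hat P$ and $P$ at stage $j-1$ are $e_jV$ and $e_ja$. Each coordinate of $\hat\xi-\xi$ is a polynomial in $\xi$ and $s_jY$ that vanishes when $s_jY=0$. Since $h>0$, the equation
$$\mathsf P_{j-1}(\mathsf q;e_jV,\hat\xi)=\mathsf P_{j-1}(r;e_ja,\xi)\tag{7}$$
has a unique series solution $\mathsf q=r+\cdots$, with coefficients polynomial in $Y$. For $j=0$ put $\mathsf q=r$.

By induction and monotonicity, the event in (1) lies between the events $\{R_j\le\mathsf q\mp n^{-K}\}$ with overwhelming probability, where $\mathsf q$ is suitably truncated. If $g_i$ is the homogeneous Taylor term of $g$ of degree $i$, then
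$$R_j\simeq\mathsf R=\sum_{i\ge2}s_j^{i-2}\{g_i(V)-g_i(a)\}.$$
Thus the event is, to any required accuracy, $\{Q(Z)\le r+\mathsf v\}$. Here $\mathsf v=\mathsf q-r-\mathsf R+Q(Z)$ has no constant term. We claim that
$$\Pi_j(r;P)\simeq\sum_{i\ge0}\frac1{i!}\frac{\partial^i}{\partial y^i}\int_{Q(Z)\le y}\mathsf v^i\psi\,dY\,\Big|_{y=r}.\tag{8}$$

To see this, truncate $\mathsf v$, choose $p$ large enough, and cut $\psi$ off smoothly at $|Y|=2\log n$. For $0\le\tau\le1$, on the surface $Q-\tau\mathsf v=y$ we have $Z^T\nabla_Z(Q-\tau\mathsf v)=2y+o(1)$, which is bounded away from zero. Integration by parts along the field $Z^T\nabla_Z$ therefore bounds each $y$-derivative of $\int_{Q\le y+\tau\mathsf v}\mathsf v^i\psi$ by $n^{-ci}$ times a power of $\log n$. Here $c>0$ does not depend on $i$.

The case $i=0$ controls the bracketing strips and the perturbation of $Y$ in Lemma 1(i). Moreover,
$$\partial_\tau^i\int_{Q\le y+\tau\mathsf v}\psi=\partial_y^i\int_{Q\le y+\tau\mathsf v}\mathsf v^i\psi .$$
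Taylor's theorem in $\tau$ gives (8), since removing the cutoff at $\tau=0$ has negligible effect. Now expand $\psi$ in $s_j$ and $\xi$, as a fixed centred normal density times polynomials in $Y$. Unused coordinates of $Y$ integrate out, so the coefficients do not depend on $p$. This defines $\mathsf P_j$ and proves (i).

For (ii), consider the ring of series in which the degrees in $s_0,e_1,\ldots,e_j$ and the joint degree in $(a,Y)$ have equal parity in every monomial. It contains $\xi$, $\hat\xi$, $\mathsf R$ and the polynomial factor of $\psi$. By induction and (7) it contains $\mathsf q$. The domain in (8) is symmetric, so terms of odd degree in $Y$ integrate to zero. This proves (ii).

Part (iii) is trivial for $j=0$. For $j\ge1$, work modulo $s_j$. Then $\hat\xi=\xi$, and neither $\mathsf R$ nor $\psi$ involves $s_0$. With $\hat\xi=\xi$ in (7), the difference $\mathsf q-\mathsf q|_{s_0=0}$ is divisible by $s_{j-1}$, by induction. It is also divisible by $e_j$, because $\mathsf q=r$ when $e_j=0$. It is therefore divisible by $s_{j-1}e_j=s_j$, and (8) gives (iii). ∎

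### A.2. Proofs of Proposition 1 and Corollary 1

Noncoverage is the event $\Pi_{k-1}(R_k;\hat F)<1-\alpha$. Hence
$$\Pi_{k-1}(r_-;F)<1-\alpha\le\Pi_{k-1}(r_+;F)\ \Longrightarrow\ \Pi_k(r_-;F)\le1-\alpha-E_k(\alpha)\le\Pi_k(r_+;F).\tag{9}$$
Let $r_n\to r_\alpha$ solve $\mathsf P_{k-1}(r_n;0,0)=1-\alpha$, for a long truncation. By (9), up to an arbitrarily high power of $1/n$,
$$E_k(\alpha)=\mathsf P_{k-1}(r_n;0,0)-\mathsf P_k(r_n;0,0).$$
Let $\mathsf H_j(r;a)$ be $\mathsf P_j$ at $s_0=0$, $\xi=0$. Parts (ii) and (iii) of Lemma 2 give
$$\mathsf P_j(r;0,0)=\mathsf H_j(r;0)+N_j^{-1}\{S_j(r)+o(1)\},$$
where $S_j$ is the coefficient of the monomial $s_j^2$. As $1/n=o(1/N_{k-1})$, this accounts for the last term of (2).

By parity, $\mathsf H_k(r;0)$ is a series $\mathsf H(y_1,\ldots,y_k)$, where $y_i=e_{k+1-i}^2$. The rule leading from $\mathsf H_{j-1}$ to $\mathsf H_j$ depends on $j$ only through $e_j$, and it returns $\mathsf H_0$ when $e_j=0$. It follows that
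$$\mathsf H_{k-1}(r;0)=\mathsf H(y_2,\ldots,y_k,0),$$
and that every monomial of $\mathsf H$ containing $y_i$ also contains $y_1,\ldots,y_{i-1}$.

Let $-C_i$ be the coefficient of $y_1\cdots y_i$ in $\mathsf H$. Pass from $(y_1,\ldots,y_k)$ to $(y_2,\ldots,y_{k+1})$ by changing one argument at a time, starting with the last. Changing the $i$th argument adds $\delta_i\{C_i+o(1)\}$. This proves (2).

Under (3), $y_i=\epsilon+O(n^{-1}\epsilon^{1-i})$. So $\delta_i=O(n^{-1}\epsilon^{-1})$ for $i<k$, while $\delta_k=O(\epsilon^k)$ and $N_{k-1}\sim n\epsilon$. The corollary follows. ∎

### A.3. Proof of Proposition 2

To find the series at $\xi=0$ we may take $P=N(s_ja,1)$ and condition on the residuals, which are independent of $V$. This gives the same coefficients as (8). Indeed, the variables can be made asymptotic to rationally independent powers of $n$, so the expansion is unique. By symmetry, the series at $\xi=0$ are even in $a$.

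Expanding $\mathbb P\{(Z+a)^2\le r+a^2\}$ gives $\mathsf P_0(r;a,0)=\mathsf H_0(r;a)=H(\Lambda(r,a^2))$, where
$$\Lambda(r,t)=r+t(1-r)+t^2(r^2/6+r/2-1)+O(t^3).\tag{10}$$

*Part* (i). Let $w_j(r)$ be the ratio of $\partial\mathsf P_j/\partial(a^2)$ to $\partial\mathsf P_j/\partial r$ at $a=0$, $\xi=0$. Thus $w_0=1-r$.

If $\hat\xi$ is set to zero in (7), then $\mathsf q=r-e_j^2(V^2-a^2)w_{j-1}(r)+O(e_j^4)$. Since $V^2-a^2=R_j$, the event becomes $R_j\le r-e_j^2rw_{j-1}(r)+O(e_j^4)$.

Every nonconstant monomial in $\hat\xi$ has expectation divisible by $s_j^2$. Its contribution to the coefficient of $s_j^2$ is therefore found by setting $s_0,e_1,\ldots,e_j$ to zero elsewhere. Equation (7) then reads $\mathsf q=r\hat v$, where $\hat v$ is the sample variance. We have $\mathbb E(\hat v-1)=-s_j^2$ and $\mathbb E(\hat v-1)^2=2s_j^2+O(s_j^4)$, and the higher moments are $O(s_j^4)$. Hence
$$\mathsf P_j(r;a,0)=\mathsf H_0(r-e_j^2rw_{j-1};a)+s_j^2\{(r^2\partial_r^2-r\partial_r)\mathsf H_0(r;a)+\cdots\}+O(e_j^4),$$
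where the dots stand for terms containing one of $s_0,e_1,\ldots,e_j$.

Put $\mathcal Tw=w+r(1-r)w'$. Using (10) and $h'/h=-(1+r)/(2r)$, we obtain
$$\begin{aligned}
\mathsf P_j(r;0,0)&=H(r)-rh(r)\big[e_j^2w_{j-1}+s_j^2\{(r+3)/2+\cdots\}\big]+O(e_j^4),\\
w_j&=1-r+e_j^2\,\mathcal Tw_{j-1}+s_j^2(r+2+\cdots)+O(e_j^4).
\end{aligned}$$
Reading off coefficients gives, for $i,j\ge1$,
$$\frac{C_i}{rh}=\mathcal T^{i-1}(1-r),\qquad -\frac{S_j}{rh}=\frac{r+3}2+\sum_{l=0}^{j-2}\mathcal T^l(r+2).\tag{11}$$

The operator $\mathcal T$ preserves the value at $r=1$, and raises the degree of a nonconstant polynomial by exactly one. So $C_i/(rh)$ has degree $i$ and vanishes at $1$. The polynomial $-S_{k-1}/(rh)$ has degree at most $k$, and equals $3k-4\ne0$ at $1$. These $k+1$ polynomials form a basis of the polynomials of degree at most $k$.

Their values at the distinct points $r_{\alpha_i}$ therefore form an invertible matrix. By (2), for some $c'>0$ depending only on the levels,
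$$\max_i|E_k(\alpha_i)|\ge c'\Big(\sum_i|\delta_i|+\frac1{ny_1}\Big)\quad\text{for large }n.$$
Let $i$ be the first index with $y_{i+1}<y_i/2$. It exists because $y_{k+1}=0$. Then $y_l\ge2^{1-l}y_1$ for $l\le i$, so $\delta_i\ge2^{-k^2}y_1^k$. Finally, $y_1^k+(ny_1)^{-1}\ge n^{-k/(k+1)}$. This proves (i).

*Part* (ii). Put $y_0=m/n$, $y_1=M/n$, $y_2=L/M$ and $z=y_0+y_1-y_2$. Let $\mathsf P_0^{(m)}$ and $\mathsf P_0^{(L)}$ be the stage zero series for the two sizes, and write $R=n(\hat\theta-\theta)$. By Lemma 2 and bracketing, noncoverage is, to any required accuracy, the event
$$\mathsf P_1\circ(\mathsf P_0^{(L)})^{-1}\circ\mathsf P_0^{(m)}(R)\le1-\alpha,\tag{12}$$
with each series evaluated at the parameters of $\hat F$.

By independence of the residuals, setting $\hat\xi=0$ changes the probability by $O(1/n)$. Lemma 2 and evenness in $a$ give $\mathsf P_1=\mathsf H_1+M^{-1}\{S_1+o(1)\}$. Since $R=n\bar X^2$, the left side of (12) becomes $H(u(R))+M^{-1}\{S_1(R)+o(1)\}$, where
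$$u(r)=\Lambda(x,y_1r),\qquad \Lambda(x,y_2(x+y_1r))=\Lambda(r,y_0r).$$
As a series in $(y_0,y_1,z)$, the difference $u(r)-r$ vanishes when $y_1=z=0$. Computing its first two orders from (10) therefore gives
$$u(r)-r=z\{r(1-r)+o(1)\}-y_1^2\{r^2(1-r)+o(1)\}+y_0y_1\{r^3(1-r/3)+o(1)\}.$$
Consequently, at $r=r_\alpha$,
$$\begin{aligned}
\frac{E^\dagger(\alpha)}{rh(r)}={}&z\{1-r+o(1)\}-y_1^2\{r(1-r)+o(1)\}\\
&+y_0y_1\{r^2(1-r/3)+o(1)\}-\frac{r+3+o(1)}{2M}.
\end{aligned}$$
The four polynomials form a basis of the cubics, which proves (4). Its right side is at least $(M/n)^2+1/M\ge n^{-2/3}$. ∎

### A.4. Proof of Proposition 3

For use in A.5, we assume at first only that the sizes are separated and that
$$e_j^2/\epsilon-1\ \ (1\le j\le k),\qquad s_1^2/\epsilon,\qquad s_j/\epsilon\ \ (2\le j\le k)\quad\text{are small}.\tag{13}$$
This holds under (3). Put $b=\max(\epsilon,s_1)$, and write $u\approx v$ if $(u-v)/\epsilon$ is small. Any quantity $\prec b\epsilon^{1/2}$, and in particular any quantity $\prec b^2$, is $\approx0$. The symbol $\tilde O$ hides powers of $\log\log n$. Let $T(x)=|x|^2/\{2(1-\rho^2)\}$.

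Say that an admissible $P$ has *stage* $j$ if $\mu_P$ and each coordinate of $\xi$ are $\prec s_{j+1}$. At stage $k$ we take only $P=F$. If $P$ has stage $j$, then $|a|^2\prec\epsilon$. For $j\ge1$ we also have $\xi\approx0$, and both $P$ and, with overwhelming probability, $\hat P_j$ have stage $j-1$.

*Step 1: the law of the root.* We have $R_j=V_1V_2-a_1a_2$. Expand the Edgeworth density of $V$ in $a$ and $\xi$. Since $F$ is normal, all its non-normal terms vanish at $\xi=0$.

The set $\{v_1v_2\le y\}$ is symmetric. So a term odd in $a$ survives integration only when paired with an odd Edgeworth term, and it is then $\prec s_j|a|b\prec b^2$. Up to an error $\prec b^2$, the only corrections to $H(y)$ are therefore a term quadratic in $a$ and a term linear in finitely many coordinates of $\xi$.

The density of a normal product is
$$h(r)=c_0\,e^{\rho r/(1-\rho^2)}K_0\Big(\frac{|r|}{1-\rho^2}\Big)=c_0\log\frac1{|r|}+\text{const}+O\Big(|r|\log\frac1{|r|}\Big)\tag{14}$$
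as $r\to0$, where $c_0=\pi^{-1}(1-\rho^2)^{-1/2}$ and $K_0$ is the modified Bessel function. Thus $H$ is Lipschitz up to a logarithm, and $\sup_r|\mathbb P(R_j\le r)-H(r)|\prec b$. Induction in (1) gives
$$\sup_r|\Pi_j(r;P)-H(r)|\prec b.\tag{15}$$

For $y\prec b$, the two correction terms may be integrated over $\{v_1v_2\le0\}$ instead, at a cost $\prec b^2$. For $V\sim N((a_1,0)^T,\Sigma)$,
$$\frac{\partial}{\partial a_1}\mathbb P(V_1V_2\le0)=\phi(a_1)\big[2\Phi\{\rho a_1(1-\rho^2)^{-1/2}\}-1\big].$$
This identifies the coefficients of $a_1^2$ and, by symmetry, $a_2^2$. Hence, if $r\prec b$ and $a_1a_2\approx0$,
$$\mathbb P(R_j\le r)\approx H(r)+\beta T(a)+\ell_j^T\xi .\tag{16}$$
The nonrandom vector $\ell_j$ converges to the gradient of $\pi^{-1}\arccos(\text{correlation})$.

For a sample of size $N_1$ from a stage one population, linearization gives $\ell_0^T\hat\xi\approx\epsilon\omega_nW$. Here $W$ is a linear form in $Y$, scaled to be standard normal under the limit law of $Y$. Under that law $W$ is independent of $Z$, because the central moments of a normal sample are independent of its mean. The sample correlation has asymptotic variance $(1-\rho^2)^2$, so $\omega_n\sim\sigma s_1/\epsilon$.

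*Step 2: a normal probability.* Put
$$f_0(x)=c_0\epsilon^{-1}H^{-1}(H(0)+\epsilon x),\qquad\lambda=f_0'(1),\qquad\eta=\lambda^{k+4}.$$
By (14), for $0<|x|\le\epsilon^{-2/3}$ the number $v=1/f_0'(x)$ satisfies
$$v-\log(v+1)=-\log|\epsilon x|+\text{const},\tag{17}$$
up to a uniformly small error. In particular $\lambda\sim1/\log(1/\epsilon)$.

Define $f$ by $f(0)=0$ and $f'(x)=f_0'(x^\circ)$, where $x^\circ$ is the point of $\{\eta\le|x|\le\epsilon^{-2/3}\}$ nearest to $x$. By (17), $f'=O(\lambda)$ everywhere, and $f'(x)-f'(y)=\tilde O(\lambda^2)$ whenever $x-y\prec1$. For $x\prec1$,
$$f'(x)=\lambda+\lambda^2\log|x^\circ|+\lambda^3(\log|x^\circ|+\log^2|x^\circ|)+\tilde O(\lambda^4).\tag{18}$$

Let $\nu(dt)=t^{-1}e^{-t}dt$ on $[\eta,1/\eta]$. Its mass is $\tilde O(1)$. Suppose that $\varphi$ has bounded Lipschitz constant and $\epsilon\varphi(0)\prec b$. We claim that, for $Z\sim N(0,\Sigma)$,
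$$\begin{aligned}
&\mathbb P\{H(Z_1Z_2)\le H(0)+\epsilon\varphi(T(Z))\}\\
&\qquad=H(0)+\epsilon\Big[\varphi(0)+\int\{f(\varphi(t))-f(\varphi(0))\}\nu(dt)+\tilde O(\eta)\Big].
\end{aligned}\tag{19}$$

With $\varphi(0)$ in place of $\varphi(T(Z))$, the probability is exactly $H(0)+\epsilon\varphi(0)$. To find the difference, restrict to $|z|\le\log n$. On $|z_1|\ge|z_2|$ use the coordinates $z_1$ and $r=z_1z_2$, so that $dz=dz_1dr/|z_1|$. The two events differ on a set of $r\prec b$ of length $O(\epsilon z_1^2)$.

The part $z_1^2\le b^{1/2}$ contributes $O(\epsilon b^{1/2})$. On the rest, $z_2$ is small. There $T(z)$ equals $t=z_1^2/\{2(1-\rho^2)\}$ up to a small error, and the normal density is $c_0e^{-t}/2$ up to a small relative error. Also $|dz_1/z_1|=dt/(2t)$.

Adding the four half-axes gives (19) with $f_0$ and $t^{-1}e^{-t}dt$ in place of $f$ and $\nu$, over the retained range of $t$. Dropping $t<\eta$ costs $O(\eta)$ inside the bracket. Replacing $f_0$ by $f$ then costs $\tilde O(\eta)$, and the upper tail is negligible. This proves (19). Note that adding a constant $\tilde O(\eta)$ to $\varphi$ changes the bracket by only $\tilde O(\eta)$.

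*Step 3: the recursion.* Put $\mathcal Lu(x)=\int\{u(x)-u(x-\beta t)\}\nu(dt)$ and $\bar f(x)=\mathbb Ef(x-\omega_nW)$, with $W\sim N(0,1)$. Define $\pi_0(x)=x$, $\pi_1(x)=x-\mathcal L\bar f(x)$ and, for $j\ge2$,
$$\pi_j(x)=x+\int\{f(\varphi_j(x,t))-f(x)\}\nu(dt),\qquad\varphi_j(x,t)=\pi_{j-1}^{-1}(\pi_{j-1}(x)-\beta t).$$
The bounds on $f'$ give, by induction, $\pi_j'=1+\tilde O(\lambda^2)$ almost everywhere. So the inverses exist, and $\varphi_j(x,t)=x-\beta t+t\,\tilde O(\lambda^2)$.

Let $P$ have stage $j\ge1$, with $a_1a_2\approx0$. We claim that, for $H(r)=H(0)+\epsilon x$ with $x=O(\log^2n)$,
$$\Pi_j(r;P)=H(0)+\beta T(a)+\epsilon\{\pi_j(x)+\tilde O(\eta)\}.\tag{20}$$

By (15), outside a strip $|V_1V_2|\prec b$ the event in (1) is decided by the sign of $V_1V_2$. Inside the strip, the local parameter $e_jV$ of $\hat P_j$ has coordinate product $\approx0$, and $T(e_jV)\approx\epsilon T(V)$. Also $|e_ja|^2\approx0$.

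Apply (16) to both sides of the inequality in (1) if $j=1$, and the induction hypothesis if $j\ge2$. By monotonicity, the event is bracketed by
$$H(V_1V_2)\le H(0)+\epsilon\{\varphi(T(V))\mp\tilde O(\eta)\},$$
where $\varphi(t)=x-\beta t-\omega_nW$ if $j=1$, and $\varphi(t)=\varphi_j(x,t)$ otherwise.

These events differ from $\{V_1V_2\le0\}$ only within a strip of normal measure $\prec b$. On $|Y|\le2\log n$, the Edgeworth density, shifted by $a$, differs from the limiting normal density by a relative error $\prec\epsilon^{1/2}$. By Lemma 1 we may therefore use the limiting normal law on the strip, with error $\approx0$. By (16), $\mathbb P(V_1V_2\le0)\approx H(0)+\beta T(a)$. Now (19), applied conditionally on $W$ when $j=1$, gives (20).

Put $d_j=\pi_j-\pi_{j-1}$, and note that $\Pi_0(\cdot;F)=H$. From (9) and (20), for bounded $x$,
$$E_k(\alpha')=-\epsilon\{d_k(x)+O(\lambda^{k+2})\}\quad\text{if}\quad1-\alpha'=H(0)+\epsilon\pi_{k-1}(x).\tag{21}$$

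*Step 4: successive differences.* We have $\varphi_2=x-\beta t+d_1(x)-d_1(\varphi_2)$ and $d_1'=\tilde O(\lambda^2)$. Therefore, for $x\prec1$,
$$d_2=\mathcal L(\bar f-f)-\lambda\mathcal L^2\bar f+\tilde O(\lambda^4),\qquad\mathcal L^2\bar f=\tilde O(\lambda^2).\tag{22}$$
For $j\ge2$, the identity $\pi_j(\varphi_{j+1})-\pi_j(\varphi_j)=d_j(x)-d_j(\varphi_j)$ gives
$$d_{j+1}(x)=\int\{\lambda+\tilde O(\lambda^2)\}\{d_j(x)-d_j(\varphi_j(x,t))\}\nu(dt).$$

Suppose now that $\omega_n\to\omega\in(0,\infty)$, as happens under (3). On $x\prec1$, both $\bar f-f$ and its derivative are $\tilde O(\lambda^2)$. Induction then gives
$$d_k=\lambda^{k-2}\mathcal L^{k-1}(\bar f-f)+\tilde O(\lambda^{k+1}),\qquad k\ge2 .$$
The level $\alpha$ corresponds in (21) to $x=\pi_{k-1}^{-1}(0)=O(\lambda)$. Replacing this $x$ by zero changes the last expression by only $\tilde O(\lambda^{k+1})$.

We use the identity
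$$x\log|x|=-\int_0^\infty(\sin ux-x\sin u)\,u^{-2}du .\tag{23}$$
By (18), $\bar f-f=\lambda^2\zeta_n+\tilde O(\lambda^3)$ on $x\prec1$, where
$$\zeta_n(x)=\mathbb E\{(x-\omega_nW)\log|x-\omega_nW|\}-x\log|x|=\int_0^\infty(1-e^{-\omega_n^2u^2/2})\frac{\sin ux}{u^2}\,du .$$
The operator $\mathcal L$ multiplies $e^{\mathrm iux}$ by $\int(1-e^{-\mathrm i\beta ut})\nu(dt)$. This factor is bounded by a constant multiple of $\log(1+u)$, and converges to $\log(1+\mathrm i\beta u)$. Dominated convergence gives $\mathcal L^{k-1}\zeta_n(0)\to-B_k$. With (21), this proves the expansion for $k\ge2$. For $k=1$ it follows from $d_1(0)=-\beta\lambda+\tilde O(\lambda^2)$.

For $k=2$ and $k=3$, the imaginary parts in (6) are $\arctan\beta u$ and $\log(1+\beta^2u^2)\arctan\beta u$. Both have the sign of $\beta$, so $B_k\ne0$. For any $k\ge2$, $B_k$ is analytic in $\omega^2>0$, and its derivative is the Laplace transform of a nonzero function. Its zeros are therefore isolated. ∎

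### A.5. Proof of Proposition 4

The bound for the non-iterated limit follows from Proposition 1 in the two scalar models, and from Step 1 of A.4 in model (5).

For the lower bound, suppose that $\Delta_n<n^{-1/2-\gamma}$ along a subsequence, to which we restrict attention. Use the notation of A.3. By (4),
$$|z|+y_1(y_0+y_1)+M^{-1}=O(n^{-1/2-\gamma}).\tag{24}$$
In particular, $L/n=y_1(y_0+y_1-z)=O(n^{-1/2-\gamma})$.

*The quartic model forces $m\sim L$.* Take $g(x)=x^2+x^4$, and put $\tau_N(x)=x+x^2/N$. At $\xi=0$,
$$\mathsf P_0^{(N)}(r;a)=H\circ\tau_N^{-1}\{\Lambda(r,a^2)+O(a^2/N)\}.$$
Indeed, the remainder vanishes when $a=0$ and when $N^{-1/2}=0$, and is even in each variable. In (12) we have $a^2/N=\bar X^2=O(1/n)$ at the relevant values of $R$. Also $\mathsf P_1=\mathsf H_1+O(1/M)$, with the same $\mathsf H_1$ as for $g(x)=x^2$.

Up to $O(1/M)$, the only change in (12) is thus the insertion of
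$$\tau_L\circ\tau_m^{-1}(x)=x+(L^{-1}-m^{-1})\{x^2+o(1)\}.$$
The coverage errors in the two scalar models therefore differ by $(L^{-1}-m^{-1})\{r_\alpha^2h(r_\alpha)+o(1)\}+O(1/M)$. Hence $L^{-1}-m^{-1}=O(n^{-1/2-\gamma})$. As $L=O(n^{1/2-\gamma})$, it follows that $m\sim L$ and $y_0=O(n^{-1/2-\gamma})$.

*Reduction to* A.4. Put $\epsilon=M/n$. By (24), $\epsilon$ is at least a constant multiple of $n^{-1/2+\gamma}$. It follows that (13) holds with $k=2$, $N_1=M$ and $N_0=L$.

In model (5), apply Step 1 of A.4 to $\hat F$, for which $\xi\prec n^{-1/2}$ and $|a|^2\prec m/n$. The bootstrap distribution functions for sizes $m$ and $L$ are both uniformly $\approx H$. Using $m$ in place of $L$ for the end point is therefore absorbed by the brackets in Step 3, and (21) holds for $E^\dagger$.

Take $x=0$ in (21), so that $\alpha'\to\alpha$. It suffices to show that $|d_2(0)|\ge c'\lambda^3$ along a further subsequence, for some $c'>0$. This gives a contradiction, because $\epsilon\lambda^3$ is of larger order than $n^{-1/2}$. We may suppose that $\omega_n\to\omega\in[0,\infty]$. We use (22), together with
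$$\mathcal Lu(0)=\beta\int_0^\infty u'(-\beta y)\,\nu([y,\infty))\,dy .\tag{25}$$
The weights $\nu([y,\infty))$ are dominated by, and converge to, the probability density $\int_y^\infty t^{-1}e^{-t}dt$. This density is square integrable and has an exponential tail.

*Case $0<\omega<\infty$.* Step 4 gives $d_2(0)\sim-B_2\lambda^2$, and $B_2\ne0$.

*Case $\omega=\infty$.* By (17) and (18), for large $n$ and all $x$,
$$\lambda^{-2}\{f'(x)-\lambda\}\ge\min\{\log|x|,\log(1/\eta)\}-1 .$$
Since $|x-\omega_nW|$ is stochastically at least $|\omega_nW|$, it follows that $\lambda^{-2}(\bar f'-\lambda)\to\infty$ uniformly. The weighted integral of $\lambda^{-2}(f'-\lambda)$ in (25) stays bounded. Hence $d_2(0)/(\beta\lambda^2)\to\infty$.

*Case $\omega=0$.* By (18) and (25),
$$\mathcal L(\bar f-f)(0)=\lambda^2\mathcal L\zeta_n(0)+o(\lambda^3).$$
Here the third term of (18) contributes $o(\lambda^3)$, by continuity of translation in $L^2$ on bounded sets and the exponential tail of the weights.

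The function $\zeta_n$ is odd, and it is positive for $x>0$. To see the latter, note that $(x+w)\log|x+w|+(x-w)\log|x-w|$ has derivative $\log|(x+w)/(x-w)|>0$ in $w>0$. So $\mathcal L\zeta_n(0)=\int\zeta_n(\beta t)\nu(dt)$ has the sign of $\beta$.

For the second term of (22), note that $\mathcal L^2$ annihilates linear functions. Thus (18), (23) and dominated convergence give
$$-\lambda^{-2}\mathcal L^2\bar f(0)\to\int_0^\infty\log(1+\beta^2u^2)\arctan(\beta u)\,u^{-2}du .$$
This limit is nonzero and also has the sign of $\beta$. The two terms cannot cancel, so $|d_2(0)|\ge c'\lambda^3$. ∎
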